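# Exact Variable Selection by Sparse Kernel Discriminant Analysis: Dependence, Dimension, and Tuning Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel discriminant analysis (SKDA) maximizes a Gaussian-kernel likelihood over inverse bandwidths that sum to $\tau$. We study when it gives the unimportant predictors inverse bandwidths of exactly zero. We assume $p$ predictors in the unit cube, of which a fixed number are important and have a smooth conditional density bounded away from zero. The class probabilities are smooth and positive, with a normal derivative that is not identically zero in any important direction.

If $\log p=o(n)$ and $\tau\to\infty$ slowly enough, thresholding SKDA recovers the important set. Unthresholded SKDA recovers it when an explicit dependence index is asymptotically below one, and fails when the index is above one. We also locate the value of $\tau$ at which overfitting destroys exact selection. For fixed $p$ and a design density bounded above and below, its growth exponent in $n$ is $1/(p+3)$. For independent, identically distributed unimportant predictors, with $p/\log n\to\infty$ and $\log p=n^{o(1)}$, it is $\kappa\log n$ for an explicit $\kappa$. Failures due to dependence and to overfitting both occur under the hypotheses of the published consistency theorem, which therefore needs correction.

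**Key words and phrases:** Bandwidth selection; Boundary bias; Irrepresentable condition; Kernel discriminant analysis; Measurement error; Selection consistency.

## 1 Introduction

Stefanski, Wu, and White (2014), hereafter SWW, derived SKDA by pretending that each predictor is measured with error and letting a likelihood allocate a fixed total precision $\tau$. A predictor that receives no precision drops out of the classifier. Their Theorem 1 concerns a compact domain of fixed dimension $p$. It asserts that, if $\tau\to\infty$ and $\tau^p/n\to0$, the estimated inverse bandwidths diverge for important predictors and tend to zero for the others. It gives no rates, and it does not say that any predictor is actually removed.

This paper gives conditions under which all unimportant predictors are removed with probability tending to one. The estimator is unchanged, and $p$ may be almost exponential in $n$. We obtain the limiting allocation among the important predictors, with a rate. We also show that the precision given to the unimportant predictors asymptotically solves a deterministic $\ell_1$-penalized problem. This leads to a criterion for exact selection that is necessary and sufficient, apart from its critical case.

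Our hypotheses, (C1)–(C4) below, are more specific than those of SWW. Some change is unavoidable, because their assertion about unimportant predictors is false as stated. It can fail through dependence among the predictors, however slowly $\tau$ grows. It can also fail with independent uniform predictors when $\tau$ lies in the upper part of their range.

Section 2 defines the estimator and explains the competing effects. Section 3 reviews earlier work and states the results, and Section 4 summarizes them. Proofs are in the Appendix.

## 2 Selection, Bias, and Overfitting

### 2.1 The Selection Likelihood

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^p\times\{1,\dots,K\}$, with $K\ge2$. For vectors, $|\cdot|$ denotes the $\ell_1$ norm. Define

$$
W_\lambda(X,X')=\exp\Big\{-\tfrac12\sum_j\lambda_j^2(X_j-X_j')^2\Big\},\qquad
\hat P_k(X;\lambda)=\frac{\sum_{l}1\{Y_l=k\}W_\lambda(X,X_l)}{\sum_lW_\lambda(X,X_l)}. \tag{1}
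$$

The SKDA estimator $\hat\lambda$ is any global solution of

$$
\max_\lambda\ \sum_{i=1}^n\log\hat P_{Y_i}(X_i;\lambda)\quad\text{subject to}\quad\lambda_j\ge0,\quad|\lambda|=\tau. \tag{2}
$$

This is problem (14) of SWW, or (13) when $K=2$, with the Gaussian kernel and the sample class proportions as priors. As there, observation $i$ is included in its own fitted probability.

### 2.2 Budget Heuristics

The following description is only motivation. Near a face of the cube, a local average has bias of order $\tau^{-1}$ on a layer of width $\tau^{-1}$. This boundary effect is classical; see Wand and Jones (1995). It costs order $\tau^{-3}$ in average log-likelihood. Diverting one unit of the budget from the important predictors therefore costs order $\tau^{-4}$.

Two effects can repay that cost. An unimportant predictor that depends on the important ones alters the local design, and so changes the log-likelihood at the same order $\tau^{-4}$. Any predictor also increases the weight of an observation in its own fit. In fixed dimension this second gain can reach order $\tau^p/n$, which overtakes the boundary loss when $\tau^{p+3}$ exceeds $n$.

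## 3 Selection in Nonparametric Classification

The closest results are those of SWW and the regression analogue studied by White, Stefanski, and Wu (2017). Hall, Racine, and Li (2004) showed, in fixed dimension, that cross-validation smooths out irrelevant predictors that are independent of the rest of the data. The bandwidth and local-polynomial methods of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) allow $p$ of at most logarithmic order. Feng, Wu, and Stefanski (2018) reached much larger $p$ by marginal bandwidth screening, which requires marginal signals.

For other estimators, Comminges and Dalalyan (2012) found that $\log p\asymp n$ is the limit of selection with a fixed number of important variables, in white noise and in regression with a known design density. He, Wang, and Lv (2018), Kang and Shin (2021), and Yu, Wang, and Zeng (2021) proved selection consistency for reproducing-kernel methods. Jordan, Liu, and Ruan (2021) obtained exact zeros along gradient flows of other kernel objectives, when noise and signal variables are independent or weakly dependent. None of these results describes the support of the solution of (2). Our index plays the role that the irrepresentable condition of Zhao and Yu (2006) plays for the LASSO.

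### 3.1 Assumptions and Notation

Let $\mathcal I=\{1,\dots,s\}$, with $1\le s<p$. Partition $X=(X_{\mathcal I},Z)$ and, correspondingly, $\lambda=(a,u)$. Suppose that

$$P(Y=k\mid X_{\mathcal I}=x,Z=z)=\eta_k(x).$$

The numbers $s$ and $K$, the vector function $\eta$, and the density $f(x)$ of $X_{\mathcal I}$ are fixed. The dimension $p$, the deterministic budget $\tau$, and the conditional law of $Z$ may vary with $n$. For a constant $B$, assume the following.

**(C1)** For every $z$, the conditional density $f(x\mid z)$ of $X_{\mathcal I}$ on $[0,1]^s$ lies in $[B^{-1},B]$. It is twice continuously differentiable in $x$, with derivatives bounded by $B$.

**(C2)** The function $\eta$ is three times continuously differentiable on $[0,1]^s$, and every $\eta_k\ge B^{-1}$.

**(C3)** For each $j\le s$, $\partial_j\eta$ is not identically zero on $\{x_j=0\}\cup\{x_j=1\}$.

The components of $Z$ may be discrete and arbitrarily dependent among themselves. Condition (C3) makes $\mathcal I$ the minimal important set. It holds on an open dense set of functions satisfying (C2), including logistic models with nonzero slopes.

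Constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on $n$, $p$, or the law of $Z$.

**Population quantities.** With $X'$ an independent copy of $X$, put

$$
D_\lambda(X)=E\{W_\lambda(X,X')\mid X\},\qquad
\eta_\lambda(X)=\frac{E\{W_\lambda(X,X')\eta(X'_{\mathcal I})\mid X\}}{D_\lambda(X)},\qquad b_\lambda=\eta_\lambda-\eta,
$$

$$
R(\lambda)=E\sum_k\eta_k\log\frac{\eta_k}{\eta_{\lambda,k}},\qquad
\ell(\lambda)=\frac1n\sum_i\log\frac{\hat P_{Y_i}(X_i;\lambda)}{\eta_{Y_i}(X_{i,\mathcal I})}.
$$

Problem (2) is equivalent to maximizing $\ell$. Write $\langle v,v'\rangle=\sum_kv_kv'_k/\eta_k(x)$. For $e\in\{0,1\}$, define the face integral

$$E_j^eg=\iint g(x,z)f(x\mid z)\big|_{x_j=e}\,dx_{-j}\,dP_Z(z).$$

Let $\rho=\varphi/\Phi$ be the ratio of the standard normal density to its distribution function, and set

$$
c_j=\frac12\Big(\int_0^\infty\rho^2\Big)(E_j^0+E_j^1)\langle\partial_j\eta,\partial_j\eta\rangle,\qquad
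w_j=\frac{c_j^{1/4}}{\sum_lc_l^{1/4}},\qquad
\mu=3\Big(\sum_lc_l^{1/4}\Big)^4. \tag{3}
$$

By (C3), every $c_j>0$. Put $F(a)=\sum_jc_ja_j^{-3}$. Then $F(w)=\mu/3$ and $\partial_jF(w)=-\mu$ for every $j$.

**The dependence index.** Define

$$
M_u(z)=EW_u(z,Z),\qquad q_u(x\mid z)=\frac{E\{W_u(z,Z)f(x\mid Z)\}}{M_u(z)},\qquad
\xi_j=\partial_j\log\frac{q_u(x\mid z)}{f(x)}.
$$

In measurement error terms, $q_u$ is the density of $X_{\mathcal I}$ given a version of $Z$ observed with error standard deviations $1/u_j$. Let

$$
\beta=\sum_{j\le s}w_j^{-2}\big(\tfrac12\partial_j^2\eta+\partial_j\eta\,\partial_j\log f\big),\qquad
\Delta_u=\sum_{j\le s}w_j^{-2}\xi_j\,\partial_j\eta,
$$

$$
G(u)=E\big\{\langle\beta,\Delta_u\rangle+\tfrac12\langle\Delta_u,\Delta_u\rangle\big\}
+\sum_{j\le s}\frac{E_j^0-E_j^1}{w_j^2}\Big\{(\log2)\langle\partial_j\eta,\Delta_u\rangle-\frac{\xi_j\langle\partial_j\eta,\partial_j\eta\rangle}{\pi w_j^2}\Big\}. \tag{4}
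$$

The penalized criterion and the dependence index are

$$
H(u)=G(u)+\mu|u|,\qquad \iota_n=\sup_{u\ge0,\ u\ne0}\frac{-G(u)}{\mu|u|}. \tag{5}
$$

Also put $\omega_n=\sup_{x,z}|\nabla_x\log\{f(x\mid z)/f(x)\}|$, which is bounded by (C1).

**The budget.** Set

$$
t=\min(p,\tau^8)\log(p\tau)+\log n,\qquad V(u)=E\min\Big\{1,\frac{t\tau^s}{nM_u(Z)}\Big\}. \tag{6}
$$

**(C4)** $\tau\to\infty$, and for some $\alpha\in(0,1]$ and all large $n$, $V(u)\le\tau^{-4-\alpha}(1+|u|)$ whenever $|u|\le\tau$.

Taking $u=0$ shows that (C4) implies $t\tau^s/n\to0$. Corollary 1 gives explicit sufficient conditions for (C4).

### 3.2 Exact Selection by SKDA

We begin with the population criterion. Below, $A$ and $c_0$ are arbitrary fixed positive numbers on which constants may depend.

**Lemma 1:** Assume (C1)–(C3), and let $h=1/\min_ja_j$. The following hold uniformly in $u$.

(a) $D_\lambda(x,z)\asymp M_u(z)\prod_{j\le s}(1+a_j)^{-1}$, and $R(\lambda)\ge c(1+\min_ja_j)^{-3}$.

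(b) If $h\le1$, then $|b_\lambda|\le Ch$, $\sup_z\int|b_\lambda(x,z)|\,dx\le Ch^2$, and $R(\lambda)=F(a)+O(h^4)$.

(c) If $\tau\to\infty$ and $|a-\tau w|\le A\tau^{1/2}$, then $R(a,u)-R(a,0)=\tau^{-4}G(u)+O(\tau^{-9/2})$.

(d) $|G(u)|\le C\omega_n\min(1,|u|^2)$.

The next lemma compares the sample and population criteria on $\Lambda=[0,\tau]^s\times\{u\ge0:|u|\le\tau\}$. Put $v_\lambda^2=\min\{1,t/(nD_\lambda)\}$. By Lemma 1(a), $Ev_\lambda^2\le CV(u)$ on $\Lambda$.

**Lemma 2:** Assume (C1)–(C3), $\tau\to\infty$, and $t\tau^s/n\to0$. On an event of probability tending to one, every $\lambda\in\Lambda$ satisfies

$$
\ell(\lambda)\le-\tfrac12R(\lambda)+CEv_\lambda^2+C\tau^{-6}. \tag{7}
$$

On the same event, if $\min_ja_j\ge c_0\tau$, then

$$
\ell(\lambda)+R(\lambda)\le C\{V(u)+\tau^{-2}V(u)^{1/2}+\tau^{-6}\}. \tag{8}
$$

If also $|u|\le A$, then (8) holds with the absolute value of its left side. Finally, for all $i$ and all $a\in[0,\tau]^s$,

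$$
\sum_l1\{Y_l=Y_i\}W_{(a,0)}(X_i,X_l)\ge cn\tau^{-s}. \tag{9}
$$

Uniform approximation alone cannot distinguish zero from a very small $u$. For that we need an error proportional to $|u|$.

**Lemma 3:** Assume (C1)–(C4). On the event of Lemma 2, uniformly over feasible $(a,u)$ with $|a-\tau w|\le A\tau^{1/2}$ and $|u|\le A$,

$$
\ell(a,u)=\ell(\tau a/|a|,0)-\tau^{-4}\{H(u)+O(\tau^{-\alpha/8})|u|\}. \tag{10}
$$

**Theorem 1:** Assume (C1)–(C4). With probability tending to one, every solution $\hat\lambda=(\hat a,\hat u)$ of (2) has the following properties.

(a) $|\hat a-\tau w|\le C\tau^{1/2}$ and $|\hat u|\le C$. In particular, $\{j:\hat\lambda_j>\tau^{1/2}\}=\mathcal I$.

(b) $H(\hat u)\le\inf_{u\ge0}H(u)+C\tau^{-\alpha/8}$.

(c) If $\limsup\iota_n<1$, then $\hat u=0$, so that $\{j:\hat\lambda_j>0\}=\mathcal I$.

(d) If $\liminf\iota_n>1$, then $|\hat u|\ge c$, where $c$ may depend on that limit inferior.

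When the components of $Z$ are independent with a common, fixed, nondegenerate law $\nu$, define

$$
\psi(r)=-\int\log\Big\{\int e^{-r^2(z-z')^2/2}\,d\nu(z')\Big\}d\nu(z),\qquad
\kappa=\min_{r>0}\frac r{\psi(r)}\in(0,\infty). \tag{11}
$$

**Corollary 1:** Assume (C1)–(C3) and $\tau\to\infty$. Condition (C4), and hence Theorem 1, holds in each of these cases.

(a) $p$ is fixed and $\limsup(\log\tau)/\log n<1/(p+3)$.

(b) $p$ is arbitrary and $\tau\le\frac13\log\{n/\log(np)\}$.

(c) The components of $Z$ are independent with law $\nu$, $\log p=n^{o(1)}$, and $\limsup\tau/\log n<\kappa$.

If, in addition, $Z$ is independent of $X_{\mathcal I}$, then SKDA selects exactly $\mathcal I$ with probability tending to one.

**Notes.** **i)** A sequence $\tau\to\infty$ as in case (b) exists whenever $\log p=o(n)$. This range is nearly the largest possible. If $X$ is uniform and $\mathcal I$ is drawn at random, the labels carry at most $n\log K$ nats about $\mathcal I$. Fano's inequality then rules out recovery by any method when $(\log p)/n\to\infty$. **ii)** Lemma 1(d) gives $\iota_n\le C\omega_n$. Theorem 1(c) therefore allows a fixed amount of dependence that does not shrink with $p$. **iii)** Theorem 1(a) restricts dependence only through (C1). **iv)** When $\hat u=0$, the vector $\hat a$ solves the problem that an oracle would pose using $X_{\mathcal I}$ alone.

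### 3.3 Limits of Consistency

We first show that the alternative in Theorem 1(d) occurs.

**Proposition 1:** Let $p=K=2$ and $s=1$. Let $X$ have density $1-\frac12\cos(2\pi x)(6z^2-6z+1)$ on $[0,1]^2$, and let

$$\eta_1(x)=\tfrac12+\tfrac14\cos(\pi x)-\vartheta x.$$

For all sufficiently small $\vartheta>0$, conditions (C1)–(C3) hold and $\iota_n$ is a constant greater than one. Thus $P(\hat\lambda_2\ge c)\to1$ for some $c>0$ whenever $\tau\to\infty$ and $\limsup(\log\tau)/\log n<1/5$.

In this example both predictors are uniform and $E(Z\mid X_{\mathcal I})$ is constant. The variation in the conditional variance of $Z$ is enough to have it selected.

Next we show that neither the exponent in Corollary 1(a) nor the constant in Corollary 1(c) can be increased.

**Theorem 2:** Assume (C1)–(C3).

(a) Let $p$ and the law of $X$ be fixed, with a density bounded above and away from zero on $[0,1]^p$. If $(\log\tau)/\log n\to\gamma\in(1/(p+3),1/p)$, then, for a constant $c>0$ depending on the model,

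$$P\Big(\min_{j\le p}\hat\lambda_j\ge c\tau/\log n\Big)\to1.$$

(b) Let the components of $Z$ be independent with law $\nu$, with $p/\log n\to\infty$ and $\log p=n^{o(1)}$. If $\tau/\log n\to\gamma\in(\kappa,\infty)$, then $P(|\hat u|>\gamma'\log n)\to1$ for every $\gamma'<\kappa$.

**Note.** Proposition 1 and Theorem 2(a) both have a compact domain, $\tau\to\infty$, and $\tau^p/n\to0$. Each therefore contradicts Theorem 1 of SWW. Theorem 2(a) does so even for independent uniform predictors, where every unimportant inverse bandwidth diverges. Standardizing uniform predictors by their population variances only multiplies $\tau$ by a constant.

## 4 Summary

Under (C1)–(C4), the important predictors receive all but a bounded part of the SKDA budget, in proportions determined by boundary bias. The remainder asymptotically minimizes $G(u)+\mu|u|$, and it is exactly zero when the dependence index is below one. Thresholding at $\tau^{1/2}$ removes the need for that condition. Suitable budgets exist whenever $\log p=o(n)$, and the largest usable budgets are identified in two regimes.

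The results concern global maximizers and deterministic budgets. They do not cover a growing number of important predictors, models violating (C3), or the critical cases of the three thresholds.

## Appendix: Proofs

We use the Bernstein, Hoeffding, and Efron–Stein inequalities in their standard forms (Boucheron, Lugosi, and Massart, 2013). We also use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\varepsilon$ has independent centered components bounded by one, $Q$ is a fixed matrix, and $y\ge1$, then

$$|\varepsilon^TQ\varepsilon-E\varepsilon^TQ\varepsilon|\le Cy\|Q\|_F$$

with probability at least $1-2e^{-y}$.

### A.1 Proof of Lemma 1

Fix $z$ and write $q=q_u(\cdot\mid z)$. As a mixture of the densities $f(\cdot\mid z')$, it obeys the bounds in (C1). We have $D_\lambda=M_u(z)d(x)$, where

$$d(x)=\int W_a(x,x')q(x')\,dx'\asymp\prod_j(1+a_j)^{-1}.$$

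This proves the first claim of (a).

Let $T$ have density proportional to $W_a(x,\cdot)$ on $[0,1]^s$. Its components are independent truncated normal variables, and

$$
\eta_\lambda(x,z)=E\eta(T)+\operatorname{Cov}\{\eta(T),q(T)\}/Eq(T). \tag{A.1}
$$

With $\chi(y)=y-\log(1+y)$, we have $R=E\sum_k\eta_k\chi(b_{\lambda,k}/\eta_k)$, because $\sum_kb_{\lambda,k}=0$. Since $\eta_{\lambda,k}\ge B^{-1}$, it follows that $R\asymp E|b_\lambda|^2$.

*Part (b).* Put $m_j=ET_j-x_j$ and $\sigma_j^2=\operatorname{Var}T_j$. For $x_j\le1/2$ and $a_j\ge1$, the truncated normal formulas give

$$
a_jm_j=\rho(a_jx_j)+O(e^{-a_j^2/9}),\qquad a_j^2\sigma_j^2=1+\rho'(a_jx_j)+O(e^{-a_j^2/9}).
$$

Under $x_j\mapsto1-x_j$, $m_j$ changes sign and $\sigma_j^2$ is unchanged. Write $n_j=\sigma_j^2-a_j^{-2}$. Then

$$
|m_j|\le Ch,\qquad\int_0^1|m_j|\le Ch^2,\qquad|n_j|\le Ch^2,\qquad\int_0^1|n_j|\le Ch^3. \tag{A.2}
$$

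Also $\int_0^\infty\rho=\log2$ and $\int_0^\infty\rho\rho'=-1/\pi$. Substituting $y=a_jx_j$ near each endpoint gives, for bounded Lipschitz $g$,

$$
\begin{aligned}
\int_0^1m_jg&=(\log2)\,a_j^{-2}\{g(0)-g(1)\}+O(h^3),\\
\int_0^1m_j^2g&=\Big(\int_0^\infty\rho^2\Big)a_j^{-3}\{g(0)+g(1)\}+O(h^4),\\
\int_0^1m_jn_jg&=-\pi^{-1}a_j^{-4}\{g(0)-g(1)\}+O(h^5).
\end{aligned} \tag{A.3}
$$

Since $E|T-x|^r\le Ch^r$ for $r\le4$, Taylor expansion in (A.1) yields

$$
b_\lambda=\sum_jm_j\partial_j\eta+\sum_j\sigma_j^2\big(\tfrac12\partial_j^2\eta+\partial_j\eta\,\partial_j\log q\big)
+\tfrac12\sum_{j,l}m_jm_l\,\partial_j\partial_l\eta+O(h^3). \tag{A.4}
$$

The two bounds on $b_\lambda$ follow from (A.2). They imply $E|b_\lambda|^3=O(h^4)$, so $R=\frac12E\langle b_\lambda,b_\lambda\rangle+O(h^4)$.

Now insert $b_\lambda=\sum_jm_j\partial_j\eta+O(h^2)$. By (A.2), all terms other than $\frac12\sum_jEm_j^2\langle\partial_j\eta,\partial_j\eta\rangle$ contribute $O(h^4)$. By (A.3), that sum is $F(a)+O(h^4)$.

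*The lower bound in (a).* Part (b) gives the bound when $\min_ja_j$ exceeds a large constant $A_0$. For the remaining case, symmetry of the kernel gives the usual Dirichlet-form identity

$$
-\int\eta^Tb_\lambda\,d(x)\,q(x)\,dx=\tfrac12\iint W_a(x,x')\|\eta(x)-\eta(x')\|_2^2\,q(x)q(x')\,dx\,dx'.
$$

Dividing by $\prod_j(1+a_j)^{-1}$ shows that

$$\int|b_\lambda|\,dx\ge cJ(a),\qquad J(a)=\int E\|\eta(T)-\eta(x)\|_2^2\,dx.$$

The function $J$ extends continuously to $[0,\infty]^s$, with $T_j=x_j$ when $a_j=\infty$. If $J(a)=0$ and $a_j<\infty$, then $\eta$ does not depend on $x_j$, contrary to (C3). Hence $J$ is bounded away from zero on the compact set $\{\min_ja_j\le A_0\}$, and $R\ge c$ there.

*Part (c).* Here $h\asymp\tau^{-1}$ and $a_j^{-2}=(\tau w_j)^{-2}+O(\tau^{-5/2})$. Put $b^0=b_{(a,0)}$ and $\delta=b_{(a,u)}-b^0$. From (A.2) and (A.4),

$$
b^0=\sum_jm_j\partial_j\eta+\tau^{-2}\beta+r,\qquad E|r|=O(\tau^{-5/2}),
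$$

$$
\delta=\tau^{-2}\Delta_u+\sum_jn_j\xi_j\partial_j\eta+O(\tau^{-5/2}).
$$

In particular, $|\delta|\le C\tau^{-2}$, $E|b^0|\le C\tau^{-2}$, and $E|b^0|^2\le C\tau^{-3}$. Since $\chi(y)-y^2/2$ has derivative $O(y^2)$,

$$
R(a,u)-R(a,0)=E\{\langle b^0,\delta\rangle+\tfrac12\langle\delta,\delta\rangle\}+O(\tau^{-5}).
$$

Expand the right side and use (A.2). Up to $O(\tau^{-9/2})$, it equals

$$
\tau^{-4}E\{\langle\beta,\Delta_u\rangle+\tfrac12\langle\Delta_u,\Delta_u\rangle\}
+\tau^{-2}\sum_jEm_j\langle\partial_j\eta,\Delta_u\rangle
+\sum_jEm_jn_j\xi_j\langle\partial_j\eta,\partial_j\eta\rangle.
$$

By (C1), the $\xi_j$ are bounded and Lipschitz in $x$, uniformly in $u$ and $z$. Applying (A.3) to the last two sums gives (4).

*Part (d).* Let $r(x,z')=f(x\mid z')/f(x)$. Since $Er(x,Z)=1$,

$$
\nabla_x\frac{q_u(x\mid z)}{f(x)}=E\Big[\Big\{\frac{W_u(z,Z)}{M_u(z)}-1\Big\}\nabla_xr(x,Z)\Big].
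$$

Here $|\nabla_xr|\le B^2\omega_n$. The factor in braces has mean absolute value at most $2$. It is $O(|u|^2)$ when $|u|\le1$, because $e^{-|u|^2/2}\le W_u\le1$. Thus $|\xi_j|\le C\omega_n\min(1,|u|^2)$, and (4) gives the claim. ∎

### A.2 Proof of Lemma 2

Write $W_{il}=W_\lambda(X_i,X_l)$ and $S_{il}=W_{il}/\sum_mW_{im}$. The rows of $S$ sum to one, and $S_{il}\le S_{ii}$. Let $e_i$ be the indicator vector of $Y_i$. Denote the values of $\eta,\eta_\lambda,b_\lambda,v_\lambda,D_\lambda$ at $X_i$ by $\eta_i,\bar\eta_i,b_i,v_i,D_i$. Put

$$\varepsilon_i=e_i-\eta_i,\qquad\hat P_i=\sum_lS_{il}e_l,\qquad\tilde P_i=\sum_lS_{il}\eta_l.$$

*Step 1: one value of $\lambda$.* Fix a large $L$. The bounds in this step hold outside an event of probability at most $Cne^{-Lt}$, with constants depending on $L$.

Call $i$ *regular* if $nD_i\ge C_0t$, where $C_0$ is a large constant. Given $X_i$, apply Bernstein's inequality to the sums over $l\ne i$ of $W_{il}$, $W_{il}(e_l-\bar\eta_i)$, and $W_{il}(\eta_l-\bar\eta_i)$. Each coordinate of each summand is bounded by one and has variance at most $D_i$. The last two kinds of summand have mean zero. For all regular $i$ we obtain

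$$
\sum_lW_{il}\asymp nD_i,\qquad S_{ii}\le Cv_i^2/t,\qquad|\hat P_i-\bar\eta_i|+|\tilde P_i-\bar\eta_i|\le Cv_i. \tag{A.5}
$$

For all other $i$, $v_i^2\ge1/C_0$.

Let $\langle\cdot,\cdot\rangle_i$ be the inner product with weights $1/\bar\eta_{ik}$. Since $\log y\le y-1$ and the components of $\hat P_i-\bar\eta_i$ sum to zero,

$$
\log\frac{\hat P_{i,Y_i}}{\bar\eta_{i,Y_i}}\le\langle e_i-\bar\eta_i,\hat P_i-\bar\eta_i\rangle_i
=-\langle b_i,\hat P_i-\bar\eta_i\rangle_i+\langle\varepsilon_i,\tilde P_i-\bar\eta_i\rangle_i+\sum_lS_{il}\langle\varepsilon_i,\varepsilon_l\rangle_i. \tag{A.6}
$$

The right side is bounded, so the nonregular indices contribute $O(\sum_iv_i^2)$ in total. Sum the three terms over the regular indices.

The first sum is $O(\sum_i|b_i|v_i)$. Given the design, Hoeffding's inequality bounds the second in absolute value by $C(t\sum_iv_i^2)^{1/2}$. The third has conditional mean $O(\sum_iv_i^2)$. Applying Hanson–Wright separately for each class bounds its deviation from that mean by

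$$
Ct\Big(\sum_{i\ \mathrm{regular}}\sum_lS_{il}^2\Big)^{1/2}\le Ct\Big(\sum_{i\ \mathrm{regular}}S_{ii}\Big)^{1/2}\le C\Big(t\sum_iv_i^2\Big)^{1/2}.
$$

Bernstein's inequality bounds the sample averages of $v_i^2$ and $|b_i|v_i$ by twice their means plus $Ct/n$. The variables $\log(\bar\eta_{i,Y_i}/\eta_{i,Y_i})$ are bounded, with mean $-R$ and variance at most $CR$. Their average is therefore $-R+O\{(Rt/n)^{1/2}+t/n\}$. Since $t/n\le v_\lambda^2$, we conclude that

$$
\ell+R\le C\{Ev_\lambda^2+E(|b_\lambda|v_\lambda)+(Rt/n)^{1/2}\}. \tag{A.7}
$$

If $\sup v_\lambda$ is sufficiently small, every index is regular and the error in the inequality in (A.6) is $O(v_i^2)$. In that case (A.7) holds for $|\ell+R|$.

The last two terms of (A.7) are at most $C(R\,Ev_\lambda^2)^{1/2}$, which gives (7) at this $\lambda$. If $\min_ja_j\ge c_0\tau$, then Lemma 1(a,b) and conditioning on $Z$ give

$$E(|b_\lambda|v_\lambda)\le C\tau^{-2}V(u)^{1/2}.$$

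In this case also $R\le C\tau^{-3}$ and $t/n\le\tau^{-s}V(u)$. This proves (8) at $\lambda$.

If $|u|\le A$, then $M_u\ge e^{-A^2/2}$ and $\sup v_\lambda\to0$, so the two-sided version applies. At $\lambda=(\tau,\dots,\tau,0)$, (A.5) gives (9). Monotonicity of the kernel extends (9) to all $a\in[0,\tau]^s$.

*Step 2: uniformity.* Given $\lambda\in\Lambda$, keep $a$ and the $\min(p-s,\lceil\tau^8\rceil)$ largest components of $u$. Round these down to multiples of $\tau^{-7}$, and set the other components to zero. Call the result $\lambda'$.

The discarded components have sum of squares at most $|u|^2/\tau^8$. Hence

$$\lambda'\le\lambda,\qquad\sum_j|\lambda_j^2-\lambda_j'^2|\le C\tau^{-6}.$$

There are at most $e^{Ct}$ possible vectors $\lambda'$. For $L$ large, Step 1 holds at all of them and at $(\tau,\dots,\tau,0)$ with probability tending to one.

The derivative of $\log\hat P_{Y_i}(X_i;\lambda)$ with respect to $\lambda_j^2$ is a difference of two weighted means of numbers in $[0,1/2]$. The same is true of $\log\eta_{\lambda,k}$. Thus $\ell$ and $R$ change by $O(\tau^{-6})$ between $\lambda'$ and $\lambda$. Since $v_{\lambda'}\le v_\lambda$ and $V(u')\le V(u)$, all the bounds transfer to $\lambda$. ∎

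### A.3 Proof of Lemma 3

We use the Landau–Kolmogorov interpolation inequality. For $g\in C^m[0,1]$, $m\ge2$, and $0<d\le1$,

$$
\|g'\|_\infty\le C_m\{d^{-1}\|g\|_\infty+d^{m-1}\|g^{(m)}\|_\infty\}. \tag{A.8}
$$

It follows by applying Markov's polynomial inequality to the Taylor polynomial of degree $m-1$ on each interval of length $d$.

Along either path used below, $\ell$ is, up to a constant, an average of differences of functions

$$r\mapsto\log\sum_l\theta_le^{-rd_l},$$

with $\theta_l\ge0$. The $m$th derivative of such a function is, up to sign, the $m$th cumulant of $d_l$ under weights proportional to $\theta_le^{-rd_l}$.

*Rescaling $a$.* Let $a\in[0,\tau]^s$ be within $O(\tau^{1/2})$ of $\tau w$, and put

$$g(y)=\ell(e^{-y}a,0)+e^{3y}F(a),\qquad0\le y\le1.$$

Lemmas 1(b) and 2, with (C4), give $\|g\|_\infty\le C\tau^{-4}$.

On this path $r=e^{-2y}\in[e^{-2},1]$ and $d_l=\frac12\sum_{j\le s}a_j^2(X_{ij}-X_{lj})^2$. The factor $\theta_l$ is either $1$ or $1\{Y_l=Y_i\}$. By (9), the normalized weight of $\{d_l>x\}$ is at most $C\tau^se^{-rx}$. The $m$th moments and cumulants are therefore $O(\log^m\tau)$, and $\|g^{(9)}\|_\infty\le C\log^9\tau$.

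Using (A.8) with $m=9$ and $d=\tau^{-1/2}$ gives $g'(0)=O(\tau^{-7/2})$. That is,

$$
a^T\nabla_a\ell(a,0)=3F(a)+O(\tau^{-7/2})=\mu\tau^{-3}+O(\tau^{-7/2}).
$$

Integrate along the ray from $a$ to $\tau a/|a|$, with $|a|=\tau-|u|$. This yields

$$
\ell(\tau a/|a|,0)-\ell(a,0)=\tau^{-4}\{\mu+O(\tau^{-1/2})\}|u|. \tag{A.9}
$$

*Varying $u$.* For bounded $|u|$, Lemmas 1(c) and 2 give

$$
\ell(a,u)-\ell(a,0)=-\tau^{-4}\{G(u)+O(\tau^{-\alpha/2})\}. \tag{A.10}
$$

If $|u|\ge\tau^{-\alpha/4}$, the remainder in braces is $O(\tau^{-\alpha/4})|u|$.

If $0<|u|<\tau^{-\alpha/4}$, put $g(y)=\ell(a,\sqrt y\,u/|u|)-\ell(a,0)$ on $[0,1]$. By (A.10) and Lemma 1(d), $\|g\|_\infty\le C\tau^{-4}$. On this path $r=y$ and

$$d_l=\tfrac12\sum_j(u_j/|u|)^2(Z_{ij}-Z_{lj})^2\in[0,1/2].$$

Thus $\|g^{(m)}\|_\infty\le C_m$, regardless of $p$. Take $d=\tau^{-\alpha/8}$ and an integer $m\ge1+32/\alpha$ in (A.8). Then $\|g'\|_\infty\le C\tau^{-4+\alpha/8}$, and so

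$$
|\ell(a,u)-\ell(a,0)|=|g(|u|^2)|\le C\tau^{-4-\alpha/8}|u|.
$$

In this range we also have $|G(u)|\le C\tau^{-\alpha/4}|u|$.

In both cases, the remainder in braces in (A.10) can be replaced by $O(\tau^{-\alpha/8})|u|$. Combining this with (A.9) proves (10). ∎

### A.4 Proof of Theorem 1

Work on the event of Lemma 2. By Lemmas 1(b) and 2,

$$\ell(\tau w,0)\ge-\tfrac13\mu\tau^{-3}-C\tau^{-4}.$$

Let $(a,u)$ be any feasible point with $\ell(a,u)\ge\ell(\tau w,0)$. By (7) and (C4), $R(a,u)\le C\tau^{-3}$. Lemma 1(a) then gives $\min_ja_j\ge c\tau$. Consequently (8), (C4), and Lemma 1(b) imply

$$
F(a)\le\tfrac13\mu\tau^{-3}+C\tau^{-4}+C\tau^{-4-\alpha/2}|u|.
$$

The function $F$ is strongly convex on $(0,1]^s$, and $|a|=\tau-|u|$. Expanding at $w$ gives

$$
\tau^3F(a)=F(a/\tau)\ge\tfrac13\mu+\mu|u|/\tau+c|a/\tau-w|^2.
$$

Together these inequalities give $|u|\le C$ and $|a-\tau w|\le C\tau^{1/2}$. This proves (a).

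Let $a^\circ$ maximize $\ell(a,0)$ subject to $a\ge0$ and $|a|=\tau$. The preceding argument applies to $a^\circ$ as well. For bounded $|u|$, compare $\hat\lambda$ with the feasible point $((1-|u|/\tau)a^\circ,u)$. Apply Lemma 3 at both points, and use $\ell(\tau\hat a/|\hat a|,0)\le\ell(a^\circ,0)$. The result is

$$
H(\hat u)\le H(u)+C\tau^{-\alpha/8}(|\hat u|+|u|). \tag{A.11}
$$

Since $G$ is bounded and $H(0)=0$, the infimum of $H$ may be restricted to $|u|\le C$. Hence (A.11) proves (b).

If $\iota_n\le1-\delta$ for some $\delta>0$, then $H(\hat u)\ge\delta\mu|\hat u|$. Taking $u=0$ in (A.11) forces $\hat u=0$ for large $n$. This proves (c).

If $\iota_n>1+\delta$, some $u\ne0$ satisfies $-G(u)\ge(1+\delta)\mu|u|$. Lemma 1(d) forces $|u|\ge c$, and so $\inf H\le-c\delta\mu$. On the other hand, $H(\hat u)\ge-C|\hat u|^2$. Part (b) now gives (d). ∎

### A.5 Proof of Corollary 1

Divide the $j$th coordinate of $Z$ into $\max(1,\lceil u_j\rceil)$ equal intervals. If $z$ lies in the product cell $\mathcal C$, then

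$$M_u(z)\ge P(Z\in\mathcal C)\exp\Big\{-\tfrac12\sum_j\min(1,u_j^2)\Big\}.$$

Summing over the cells of positive probability shows that, for any law of $Z$,

$$
EM_u(Z)^{-1}\le\prod_j\min\{e^{2u_j},\,2(1+u_j)\}. \tag{A.12}
$$

In case (a), $t=O(\log n)$. For $|u|\le\tau$, with constants depending on $p$,

$$V(u)\le C(\log n)\,\tau^s(1+|u|)^{p-s}/n\le C(\log n)\,\tau^{p-1}(1+|u|)/n.$$

This gives (C4) for small $\alpha$.

In case (b), $t\le2\tau^8\log(np)$ and $\log(np)/n\le e^{-3\tau}$. Hence $V(u)\le2\tau^{s+8}e^{-\tau}$, which gives (C4).

For case (c), let $\Psi_r=-\log\int e^{-r^2(Z_1-z')^2/2}\,d\nu(z')$, so that $\psi(r)=E\Psi_r$. We have $0\le\Psi_r\le r^2/2$, and (A.12) gives $Ee^{\Psi_r}\le2(1+r)$. The positive continuous function $\psi(r)/r$ therefore tends to zero as $r\to0$ and as $r\to\infty$. Thus the minimum in (11) is attained, positive, and finite.

The same two bounds, used for $r\le1$ and $r>1$ respectively, give $E(\Psi_r^2e^{\Psi_r/2})\le Cr$. For $0<\theta\le1/2$, Taylor's formula then gives

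$$Ee^{\theta\Psi_r}\le\exp\{(\theta/\kappa+C\theta^2)r\}.$$

By independence and the inequality $\min(1,y)\le y^\theta$,

$$V(u)\le(t\tau^s/n)^\theta\exp\{(\theta/\kappa+C\theta^2)|u|\}.$$

Whenever $\tau=O(\log n)$ and $\log p=n^{o(1)}$, we have $t\tau^s=n^{o(1)}$. Choosing $\theta$ small shows that, for every $\gamma'<\kappa$, there is $c>0$ with

$$
\sup_{|u|\le\gamma'\log n}V(u)\le n^{-c}\quad\text{for all large }n. \tag{A.13}
$$

This proves (C4) in case (c).

Finally, independence of $Z$ and $X_{\mathcal I}$ gives $q_u=f$. Then $G=0$ and $\iota_n=0$, so Theorem 1(c) applies. ∎

### A.6 Proof of Proposition 1

Conditions (C1)–(C3) hold for $0<\vartheta<1/8$. Both marginals are uniform, and direct integration gives

$$E(Z\mid x)=\tfrac12,\qquad\operatorname{Var}(Z\mid x)=\tfrac1{12}-\tfrac1{60}\cos(2\pi x).$$

As a function of $x$, the density $q_u(x\mid z)$ is proportional to

$$1-\tfrac12u^2\{(z-\tfrac12)^2+\operatorname{Var}(Z\mid x)\}+O(u^4),$$

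and this expansion may be differentiated in $x$. Hence $\xi_1=-(\pi u^2/60)\sin(2\pi x)+O(u^4)$.

Since $s=1$, we have $w_1=1$. With this value, formula (4) is defined and continuous in $\vartheta$ at $\vartheta=0$. There the face terms vanish, $\beta=\eta''/2$, and $\eta_1'\eta_1''=(\pi^3/32)\sin(2\pi x)$. Thus, at $\vartheta=0$,

$$
G(u)=-\frac{\pi^4u^2}{3840}\int_0^1\frac{\sin^2(2\pi x)}{\eta_1(x)\eta_2(x)}\,dx+O(u^4).
$$

Fix a small $u>0$ for which this is negative. As $\vartheta\downarrow0$, $G(u)$ converges to that negative value, whereas $\mu=3c_1=O(\vartheta^2)$. The index therefore exceeds one for small $\vartheta$. Apply Corollary 1(a) and Theorem 1(d). ∎

### A.7 Proof of Theorem 2

*Part (a).* Constants may now depend on $p$ and the law of $X$. Put $\zeta=\tau^p/n$. Then $\zeta\log n\to0$, $n\zeta\to\infty$, and $\tau^{-3}=o(\zeta)$. We first show that, at $\lambda^*=(\tau/p,\dots,\tau/p)$,

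$$
P\{\ell(\lambda^*)\ge c\zeta\}\to1. \tag{A.14}
$$

Use the notation of Section A.2 at $\lambda^*$. Here $D_{\lambda^*}\asymp\tau^{-p}$ uniformly. By (A.5), with probability tending to one all row sums of $(W_{il})$ are of order $1/\zeta$. Call this design event $\mathcal D$. On $\mathcal D$, $S_{ii}\asymp\zeta$, and the column sums of $S$ are bounded because $(W_{il})$ is symmetric. Also, $\max_i|\hat P_i-\eta_i|\to0$ in probability, by (A.5) and Lemma 1(b).

Decompose $\hat P_i-\eta_i=r_i+y_i$, where

$$r_i=\sum_lS_{il}(\eta_l-\eta_i),\qquad y_i=\sum_lS_{il}\varepsilon_l.$$

Given $X_i$, the sum $\sum_lW_{il}(\eta_l-\eta_i)$ has mean $(n-1)D_ib_i$ and variance $O(n\tau^{-p-2})$. Therefore

$$E(|r_i|^21_{\mathcal D})\le C(\tau^{-3}+\zeta\tau^{-2})=o(\zeta).$$

Use $\log(1+x)\ge x-0.6x^2$ near zero and $(r+y)^2\le5r^2+1.25y^2$. With probability tending to one,

$$
n\ell(\lambda^*)\ge\sum_i\langle\varepsilon_i,r_i\rangle+\sum_i\langle\varepsilon_i,y_i\rangle-\tfrac34Q-C\sum_i|r_i|^2,
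\qquad Q=\sum_i\frac{y_{i,Y_i}^2}{\eta_{i,Y_i}^2}, \tag{A.15}
$$

where the $i$th inner product has weights $1/\eta_{ik}$.

Condition on a design in $\mathcal D$. The first sum in (A.15) has mean zero and variance $O(\sum_i|r_i|^2)$. The second has mean $(K-1)\operatorname{tr}S$ and variance at most $C\|S\|_F^2\le Cn\zeta$. For the third term,

$$
\begin{aligned}
EQ&=\sum_i\sum_{l\ne i}S_{il}^2\sum_k\frac{\eta_{lk}(1-\eta_{lk})}{\eta_{ik}}+O(n\zeta^2)\\
&\le\sum_iS_{ii}\Big\{K-1+C\sum_lS_{il}|\eta_l-\eta_i|\Big\}+O(n\zeta^2).
\end{aligned}
$$

Splitting the inner sum at distance $\tau^{-1/2}$ from $X_i$ bounds it by $C\tau^{-1/2}+Cne^{-c\tau}=o(1)$. Thus $EQ\le\{K-1+o(1)\}\operatorname{tr}S$.

To bound the variance of $Q$, resample $Y_l$, and let $y_i'$ be the new values. The change in $Q$ is at most

$$C(|y_l|+|y_l'|)+C\sum_iS_{il}(|y_i|+|y_i'|).$$

Since $E|y_i|^2\le C\zeta$ and the column sums are bounded, this has second moment $O(\zeta)$. The Efron–Stein inequality gives $\operatorname{Var}Q\le Cn\zeta$.

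Chebyshev's inequality and (A.15) now give

$$n\ell(\lambda^*)\ge\{(K-1)/4-o_P(1)\}\operatorname{tr}S.$$

Since $\operatorname{tr}S\asymp n\zeta$ on $\mathcal D$, this proves (A.14).

For every $\lambda$, the density bound gives $D_\lambda\ge c\prod_j(1+\lambda_j)^{-1}$. By (7) and (A.14), with probability tending to one,

$$
c\zeta\le\ell(\hat\lambda)\le C\,\frac{\log n}{n}\prod_{j\le p}(1+\hat\lambda_j)+C\tau^{-6}.
$$

The product is therefore at least $c\tau^p/\log n$. Each factor is at most $1+\tau$, so each is at least $c\tau/\log n$. Since $\tau/\log n\to\infty$, part (a) follows.

*Part (b).* Let $r_*$ attain the minimum in (11). Define $\lambda^*=(a^*,u^*)$ by giving $r_*$ to each of $m=\lfloor\tau/r_*\rfloor$ unimportant predictors and the remaining budget to predictor 1. This is possible because $p/\log n\to\infty$.

The variable $-\log M_{u^*}(Z)$ is a sum of $m$ independent bounded variables, with total mean $\{\gamma/\kappa+o(1)\}\log n$. By Hoeffding's inequality, for some $c>0$,

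$$P\{nM_{u^*}(Z)>n^{-c}\}\le n^{-c}.$$

Since $\hat P_{Y_i}(X_i;\lambda^*)\ge1/\sum_lW_{il}$, Jensen's inequality conditional on $X_i$ gives

$$
0\le-E\log\hat P_{Y_i}(X_i;\lambda^*)\le E\log\{1+nM_{u^*}(Z)\}\le n^{-c}\{1+\log(1+n)\}\to0.
$$

Consequently $\ell(\lambda^*)$ converges in probability to $-E\log\eta_Y(X_{\mathcal I})$, which is positive by (C2).

In contrast, (7) and (A.13) show that, with probability tending to one, $\ell(a,u)\le o(1)$ uniformly over feasible points with $|u|\le\gamma'\log n$. No such point can be a maximizer. ∎

## References

Bertin, K., and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics*, 2, 1224–1241.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Comminges, L., and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40, 2667–2696.

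Feng, Y., Wu, Y., and Stefanski, L. A. (2018). Nonparametric independence screening via favored smoothing bandwidth. *Journal of Statistical Planning and Inference*, 197, 1–14.

Hall, P., Racine, J., and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *Journal of the American Statistical Association*, 99, 1015–1026.

He, X., Wang, J., and Lv, S. (2018). Efficient kernel-based variable selection with sparsistency. arXiv:1802.09246.

Jordan, M. I., Liu, K., and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Kang, J., and Shin, S. J. (2021). A gradient-based variable selection for binary classification in reproducing kernel Hilbert space. arXiv:2109.14282.

Lafferty, J., and Wasserman, L. (2008). Rodeo: Sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, no. 82.

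Stefanski, L. A., Wu, Y., and White, K. (2014). Variable selection in nonparametric classification via measurement error model selection likelihoods. *Journal of the American Statistical Association*, 109, 574–589.

Wand, M. P., and Jones, M. C. (1995). *Kernel Smoothing*. Chapman & Hall.

White, K. R., Stefanski, L. A., and Wu, Y. (2017). Variable selection in kernel regression using measurement error selection likelihoods. *Journal of the American Statistical Association*, 112, 1587–1597.

Yu, H., Wang, Y., and Zeng, D. (2021). A general framework of nonparametric feature selection in high-dimensional data. arXiv:2103.16438.

Zhao, P., and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2541–2563.
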